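# Cover's Doubling Rate in Linear Time for Almost All Linear Threshold Functions on Gaussian Patterns

Claude

*Autonomous unpublished manuscript*

## 0. Summary

A gambler is shown $n$ patterns in $d$-space and then bets, at even odds, on their classes one at a time. Cover showed that when the classes come from a linear threshold function and $n\ge2d$, the capital can be doubled about $n(1-H(d/n))$ times, where $H$ is the binary entropy. His scheme counts the exponentially many threshold functions that agree with the past.

We show that, for independent Gaussian patterns with $d/n\to\rho\in(0,1/2)$, a bounded number of matrix–vector products can replace the counting. For each $\varepsilon>0$, an explicit scheme doubles its capital $n(1-H(\rho)-\varepsilon)$ times using $O(nd)$ operations in all. This holds, with the patterns taken in the order drawn, for all but an exponentially small fraction of the threshold functions.

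In the same setting we find the learning curve of Cover's own scheme, and show that no scheme reaches his rate without using the patterns not yet classified. Finally, a scheme based on linear programming wins at some positive rate for *every* threshold function and *every* order. On Gaussian patterns, efficient gambling therefore becomes profitable exactly at the capacity $n=2d$.

## 1. Gambling on Patterns

Let the patterns $x_1,\dots,x_n$ be the rows of an $n\times d$ matrix $X$. Throughout, the entries of $X$ are independent $N(0,1)$ variables and $d/n\to\rho\in(0,1/2)$. We identify a classification with its vector $y\in\{\pm1\}^n$ of labels. Let $F$ be the set of linear threshold functions $y_i=\operatorname{sgn}(x_i\cdot w-T)$. By [2], almost surely
$$|F|=2\sum_{j=0}^d\binom{n-1}{j}=2^{nH(\rho)+o(n)}.$$
Entropies and $\log$ are to base 2. We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for operator norm, and $t_\pm=\max(\pm t,0)$. An event is *exponentially rare* if its probability is at most $e^{-c_0n}$ for some $c_0>0$ and all large $n$.

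**Def.** A *scheme* chooses proportions $b_i(1),b_i(-1)\ge0$ with sum 1, as functions of $X$ and $y_1,\dots,y_{i-1}$. Its capital after $k$ bets is $S_k=\prod_{i\le k}2b_i(y_i)$. The scheme is *blind* if $b_i$ does not depend on $x_{i+1},\dots,x_n$.

Cover's scheme $b^*$ [1] bets the conditional probabilities of the uniform distribution on $F$. It ends with $S^*=2^n/|F|$ for every $y\in F$. Every scheme satisfies $\sum_yS_n(y)=2^n$, so no scheme exceeds $2^{\varepsilon n}S^*$ on more than a fraction $2^{-\varepsilon n}$ of $F$. The uniform distribution is thus the least favorable one. We ask whether the rate of $b^*$ can be reached against it efficiently.

**Earlier work.** The scheme $b^*$ is the betting form of the halving algorithm [3]. For general families given by an optimization oracle, Wu [4] shows that polynomially many calls cannot match halving. For threshold functions, mixtures of logistic models [5, 6, 7] can be computed efficiently, with guarantees that involve a norm or a margin. Losses of order $d\log n$ without a margin are obtained in [8] using the unclassified patterns, and in [9] without them. None of these bounds reaches $nH(d/n)$ when $n$ is proportional to $d$.

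The closest exact results concern a weight vector drawn *independently* of the patterns. Its learning curve was computed by Opper and Haussler [10], and Barbier et al. [11] proved such formulas and compared them with message passing. In that model the unclassified patterns carry no information. A uniformly chosen member of $F$ is a different object, since the most numerous cells of weight space carry almost none of its volume [12].

We use approximate message passing and its state evolution [13, 14], the passage from a uniform to a planted model [15], and an area argument of the kind used for codes in [16]. The new ingredients are the planted description of a typical member of $F$ and its exact solution, including the proof that the iteration does not stall at any $\rho$.

## 2. The Main Theorem

**Theorem 1.** *For every $\rho\in(0,1/2)$ and $\varepsilon>0$ there is a deterministic scheme with the following properties.*

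*(i) All $n$ bets together take $O(nd)$ arithmetic operations and $O(n)$ evaluations of the normal density and distribution function. The constants depend only on $\rho$ and $\varepsilon$.*

*(ii) If $X$ is Gaussian and $y$ is uniform on $F$, then outside an exponentially rare event*
$$S_n(y)\ge2^{\,n(1-H(\rho)-\varepsilon)}.$$

By Markov's inequality, outside an exponentially rare set of matrices $X$ the bound holds for all but an exponentially small fraction of $F$.

The scheme is built from a scalar estimation problem. Put $\sigma=\rho/(1-\rho)<1$. Let $\xi,G$ be standard normal and let $J\in\{0,1\}$ have mean $\rho$, all independent. For $a\ge0$ define
$$Z=(1-J)\xi,\quad M=J\xi,\quad Y=\operatorname{sgn}\xi,\quad \zeta=Z-\sigma M,\quad U_a=\sqrt a\,\zeta+G .$$
Let
$$g_a(u,\pm1)=E[M\mid U_a=u,\,Y=\pm1],\qquad g_a(u,0)=E[M\mid U_a=u].$$

Suppose that a fraction $\beta\in(0,1)$ of the labels is known. Let $\tilde Y$ equal $Y$ with probability $\beta$ and $0$ otherwise, the choice being independent of everything else. Starting from $a_0=0$, define the constants
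$$q_k=\frac{E\,g_{a_k}(U_{a_k},\tilde Y)^2}{\rho},\quad \gamma_k=E\,\partial_ug_{a_k}(U_{a_k},\tilde Y),\quad \tau_k=\sqrt{q_k(1-q_k)},\quad a_{k+1}=\frac{q_k}{\sigma^2(1-q_k)}. \tag{1}$$
Here $0<q_k<1$, since $EM^2=\rho$ and the observations are informative about $M$ without determining it.

Put $\tilde y_i=y_i$ for the known labels and $\tilde y_i=0$ for the others. From $m^0=0\in\mathbb R^d$ and $u^0=0\in\mathbb R^n$, iterate
$$g^k_i=g_{a_k}(u_i^k,\tilde y_i),\qquad m^{k+1}=\frac{X^{\mathsf T}g^k-n\gamma_km^k}{d\,\tau_k},\qquad u^{k+1}=Xm^{k+1}-\frac{g^k}{\tau_k}. \tag{2}$$

**The scheme.** Divide $1,\dots,n$ into $K$ consecutive blocks of nearly equal length. Bet $1/2$ throughout the first block. After $l$ blocks, run $k$ steps of (2) with $\beta=l/K$. For each $i$ in the next block, bet
$$b_i(1)=\Pr(Y=1\mid U_{a_k}=u_i^k),$$
clipped to $[b_{\min},1-b_{\min}]$. The constants $b_{\min},K,k$ depend only on $\rho$ and $\varepsilon$.

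**Remark.** A typical member of $F$ can be described by a hyperplane through about $d$ of the patterns. The variable $J$ says whether a pattern is one of these. If it is, its label is the sign of a Lagrange multiplier $M$. If it is not, its label is the sign of its signed distance $Z$ from the hyperplane. The iteration estimates the multipliers of all the patterns, classified or not. Cover's $H(d/n)$ will appear as the entropy of $J$.

## 3. The Scalar Problem

Write $U=U_a$. For side information $V$ equal to $Y$, to $J$, or to nothing (written $\varnothing$), put
$$e_V(a)=E\operatorname{Var}(\zeta\mid U,V),\qquad q_V(a)=\rho^{-1}E\big[E(M\mid U,V)^2\big].$$
In particular $q_J(a)=\sigma^2a/(1+\sigma^2a)$. We use two standard identities [17], the first in natural units:
$$\frac{d}{da}I(\zeta;U\mid V)=\tfrac12e_V(a),\qquad e_V'(a)=-E\big[\operatorname{Var}(\zeta\mid U,V)^2\big]. \tag{3}$$

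**Lemma 1.** *For each of the three choices of $V$,*
$$E[Z-\sqrt a\,G-M/\sigma\mid U,V]=0, \tag{4}$$
$$e_\varnothing-e_V=\rho\Big(\frac{1/\sigma-\sigma}{1+a}\Big)^2(q_V-q_\varnothing). \tag{5}$$

*Proof.* Given $Y=1$, we have $Z=\zeta_+$ and $M=\zeta_-/\sigma$. Since $\rho/\sigma=1-\rho$, the conditional density of $\zeta$ is continuous at zero, and is proportional to
$$\exp\big(-\zeta_+^2/2-\zeta_-^2/(2\sigma^2)\big). \tag{6}$$
Its logarithmic derivative is $-Z+M/\sigma$. The same expression gives the logarithmic derivative when we condition on $Y=-1$, on $J=0$ or on $J=1$.

Conditioning also on $U$ adds $\sqrt a(U-\sqrt a\zeta)=\sqrt a\,G$ to the logarithmic derivative. The result has conditional mean zero. This proves (4) for $V=Y,J$, and averaging proves it for $V=\varnothing$.

Substituting $Z=\zeta+\sigma M$ and $G=U-\sqrt a\zeta$ in (4) gives
$$(1+a)E[\zeta\mid U,V]=\sqrt a\,U+(1/\sigma-\sigma)E[M\mid U,V].$$
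Subtract the case $V=\varnothing$, square, and take expectations. ∎

The next lemma is what prevents the iteration from stalling.

**Lemma 2.** *The function*
$$B(a)=\frac{e_\varnothing(a)-e_J(a)}{e_\varnothing(a)-e_Y(a)}$$
*is a continuous, strictly increasing map of $[0,\infty)$ onto $[0,1)$.*

*Proof.* Since $E[\zeta\mid J]=0$ and $E[\zeta\mid Y]\ne0$, we have $B(0)=0$. Let $a>0$ and put
$$t=\sqrt{1+a}\,\zeta,\qquad r=\sqrt{\frac a{1+a}}\,U,\qquad c=\sqrt{\frac{\sigma^2(1+a)}{1+\sigma^2a}}<1.$$
Let $R(r)=\int_0^\infty e^{rt-t^2/2}dt$. This is the ratio of the normal distribution function to the normal density, and $R'=1+rR$.

In Steps 1 and 2 we condition on $Y=1$; the case $Y=-1$ is its mirror image. By (6), the density of $t$ given $r$ is
$$\frac{\exp\big(rt-t_+^2/2-t_-^2/(2c^2)\big)}{N(r)},\qquad N(r)=R(r)+cR(-cr),$$
and the density of $r$ is $N(r)$ times an even function. Define
$$P=E[t_+\mid r]=\frac{R'(r)}{N(r)},\qquad Q=\frac{E[t_-\mid r]}{c^2}=\frac{R'(-cr)}{N(r)},\qquad \kappa=-\frac{dQ}{dr}.$$
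Then $P-Q=r$. Differentiating a conditional mean in $r$ gives a covariance with $t$, so
$$\kappa=\operatorname{Var}(t_-\mid r)/c^2+PQ,\qquad 1-\kappa=\operatorname{Var}(t_+\mid r)+c^2PQ. \tag{7}$$
In particular $0\le\kappa\le1$.

*Step 1. We show that*
$$E[\kappa(1-\kappa)]\ge\tfrac18E[PQ]. \tag{8}$$
Let $r\ge0$. Then $p=\Pr(t>0\mid r)\ge1/2$. Let $m_1,m_2$ be the first two moments of an $N(r,1)$ variable conditioned to be positive. We have $m_2\ge1$. The variance $m_2-m_1^2$ increases with $r$ [18], so it is at least $1-2/\pi$.

Now $\operatorname{Var}(t_+\mid r)=pm_2-p^2m_1^2$. This expression is concave in $p$ and is at least $1/4$ at both $p=1/2$ and $p=1$. By (7), $\kappa(1-\kappa)\ge PQ/4$ for $r\ge0$.

It remains to see that $r\ge0$ contributes at least half of $E[PQ]$. The function $\ell=R/R'$ is decreasing, since $R$ is log-convex. From $R'=1+rR$ we obtain
$$N(r)=R(r)R'(-cr)+cR(-cr)R'(r),$$
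and hence $1/(NPQ)=\ell(r)+c\,\ell(-cr)$. For $r\ge0$,
$$\ell(-r)-\ell(r)\ge c\,\big(\ell(-cr)-\ell(cr)\big).$$
So $NPQ$ is at least as large at $r$ as at $-r$. This proves (8).

*Step 2. The difference $e_J-e_Y$.* Put
$$v_0=\frac1{1+a},\qquad v_1=\frac1{\sigma^{-2}+a}=c^2v_0,\qquad \delta=E\kappa-\rho.$$
We have $\operatorname{Var}(\zeta\mid U,J)=v_J$. Differentiating $E[t\mid r]=P-c^2Q$ gives
$$\operatorname{Var}(\zeta\mid U,Y=1)=(1-\kappa)v_0+\kappa v_1.$$
Thus $e_J-e_Y=(v_0-v_1)\delta$. By (3),
$$(e_J-e_Y)'=-(v_0^2-v_1^2)\,\delta-(v_0-v_1)^2E[\kappa(1-\kappa)].$$
Since $(v_0-v_1)'=-(v_0^2-v_1^2)$, it follows that
$$\delta'=-\frac{1-c^2}{1+a}\,E[\kappa(1-\kappa)]. \tag{9}$$

Next, $r=at/(1+a)+\sqrt{a/(1+a)}\,G$ and $E[t\mid r]=(1-c^2)P+c^2r$. Integration by parts in $G$ gives
$$E\kappa=E\big[(t-(1+1/a)r)\,Q\big]=(1-c^2)E[PQ]-(1+1/a-c^2)E[rQ].$$
Here $E[rQ]=E[rt_-]/c^2=-a\rho\sigma^2/c^2$, and $(1+1/a-c^2)\,a\sigma^2/c^2=1$. Therefore
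$$\delta=(1-c^2)E[PQ]>0.$$
With (8) and (9), this gives $(\ln\delta)'\le-1/(8(1+a))$. In particular $\delta\to0$ as $a\to\infty$.

On the other hand, $2c'/c=v_0-v_1$, so
$$(\ln(1+c))'=\frac{c(1-c)}{2(1+a)}\le\frac1{8(1+a)}.$$
Hence $(1+c)\delta$ is nonincreasing in $a$.

*Step 3. The difference $e_\varnothing-e_J$.* We no longer condition on $Y$. Let $\pi(U)=\Pr(J=1\mid U)$ and $\theta=(1-\sigma^2)a/(1+a)$. Given $J=1$, the variable $G'=U/\sqrt{1+\sigma^2a}$ is standard normal. Bayes' rule gives
$$\frac{\pi}{1-\pi}=c\,e^{-\theta G'^2/2}.$$
Since $E[\zeta\mid U,J]=\sqrt a\,v_JU$,
$$e_\varnothing-e_J=a(v_0-v_1)^2E[U^2\pi(1-\pi)]=(v_0-v_1)\,\delta_0,$$
where
$$\delta_0=\rho\,\theta\,E\frac{G^2}{1+ce^{-\theta G^2/2}}.$$
Both $c$ and $\theta$ increase strictly with $a$, and $(1+c)/(1+ce^{-\theta G^2/2})$ is nondecreasing in each of them. So $(1+c)\delta_0$ is strictly increasing.

It follows that $\delta/\delta_0$ decreases strictly to zero. Since $B=\delta_0/(\delta_0+\delta)$ and the $e_V$ are continuous, the lemma is proved. ∎

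The proof also gives formulas for the scheme:
$$\Pr(Y=1\mid U)=\frac{N(r)}{N(r)+N(-r)},\qquad g_a(U,1)=\frac{c\,Q(r)}{\sqrt{1+\sigma^2a}},\qquad g_a(U,0)=-\frac{\sigma\sqrt a\,U\,\pi(U)}{1+\sigma^2a},$$
and $g_a(U,-1)=-g_a(-U,1)$. Each $g_a$ is Lipschitz in $U$, by (7) and the Gaussian decay of $\pi$.

Let $a(\beta)=B^{-1}(\beta)$, and let $H_V(a)$ be the conditional entropy of $V$ given $U_a$.

**Lemma 3.** *For $0<\beta<1$, the sequence $a_k$ in (1) converges to $a(\beta)$. Moreover,*
$$\int_0^1H_Y(a(\beta))\,d\beta=H(\rho).$$

*Proof.* Put $q=\beta q_Y+(1-\beta)q_\varnothing$. The recursion (1) says that $q_J(a_{k+1})=q(a_k)$. The function $q_J$ is strictly increasing. The function $q$ is continuous and nondecreasing, since lowering $a$ amounts to adding noise. By (5), $q(a)-q_J(a)$ has the sign of $\beta-B(a)$. So $a_k$ increases to the unique fixed point $a(\beta)$.

For $V=Y,J$ we have $I(V;U)=I(\zeta;U)-I(\zeta;U\mid V)$. By (3), $-H_V'=(e_\varnothing-e_V)/(2\ln2)$. Therefore
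$$H_J'=B\,H_Y'.$$
Since $Y=(-1)^J\operatorname{sgn}\zeta$, the variables $Y$ and $J$ determine each other given $\zeta$. Thus $H_Y(\infty)=H_J(\infty)$. Integrating by parts,
$$\int_0^\infty H_Y\,dB=H_Y(\infty)-\int_0^\infty H_J'\,da=H_J(0)=H(\rho).\qquad∎$$

## 4. A Typical Threshold Function

Fix the number $K$ of blocks.

**Def.** A pair $z,\mu\in\mathbb R^n$ is *$\eta$-regular* if, in each block, the empirical distribution of $(z_i,\mu_i)$ is within $\eta$ of the law of $(Z,M)$ in quadratic Wasserstein distance. A sequence of pairs is *regular* if this holds with $\eta\to0$. The *planted instance* of $(z,\mu)$ is
$$X^\circ=[\,z,\ \Pi W\,],\qquad y=\operatorname{sgn}(z+\mu),\qquad \Pi=\mathrm{Id}-\mu\mu^{\mathsf T}/|\mu|^2,$$
where $W$ is an $n\times(d-1)$ standard Gaussian matrix.

**Lemma 4.** *Let $\Psi=\Psi_n(X,y)$ be real statistics such that*

*(a) $\Psi(XO,y)=\Psi(X,y)$ for every orthogonal $O$;*

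*(b) $|\Psi(X,y)-\Psi(X',y)|\le C\|X-X'\|/\sqrt n$ whenever $\|X\|,\|X'\|\le6\sqrt n$;*

*(c) $\Psi(X^\circ,y)$ tends in probability to a constant $\Psi_\infty$, the same for every regular sequence.*

*If $X$ is Gaussian and $y$ is uniform on $F$, then $|\Psi(X,y)-\Psi_\infty|>\varepsilon$ is exponentially rare for each $\varepsilon>0$.*

*Proof. Step 1. Concentration for planted instances.* By (c), there is an $\eta>0$ such that, for large $n$ and all $\eta$-regular pairs, $|\Psi-\Psi_\infty|\le\varepsilon/4$ with probability at least $3/4$. Otherwise we could extract a regular sequence violating (c). We may take $\eta\le\min(1,\varepsilon/(2C))$.

We have $|z|\le2\sqrt n$, and $\|W\|>3\sqrt n$ is exponentially rare. Extend $\Psi(\cdot,y)$ from the ball in (b) to all matrices with the same Lipschitz constant. Gaussian concentration in $W$ shows that, uniformly over $\eta$-regular pairs and outside an exponentially rare event,
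$$\|X^\circ\|\le5\sqrt n,\qquad|\Psi(X^\circ,y)-\Psi_\infty|\le\varepsilon/2. \tag{10}$$
When (10) holds, $|\Psi(X,y)-\Psi_\infty|\le\varepsilon$ for every $X$ with $\|X-X^\circ\|\le\eta\sqrt n$.

*Step 2. Indexing $F$.* Each $y\in F$ can be separated strictly with a threshold $T\in\{\pm1\}$. Let $w$ be the point of least norm in the polyhedron
$$\{w:\ y_i(x_i\cdot w-T)\ge0\text{ for all }i\}.$$
By the optimality conditions and Carathéodory's theorem,
$$w=\sum_{i\in A}\lambda_ix_i,\qquad y_i\lambda_i>0,\quad x_i\cdot w=T\quad(i\in A),$$
for a set $A$ of at most $d$ linearly independent patterns. Thus $\lambda=T(X_AX_A^{\mathsf T})^{-1}\mathbf 1$, and $w$ is determined by $X_A$ and $T$. Almost surely $x_i\cdot w\ne T$ for all $i\notin A$. So $y$ is the labeling $y(A,T)$ that equals $\operatorname{sgn}\lambda_i$ on $A$ and $\operatorname{sgn}(x_i\cdot w-T)$ off $A$.

There are $2\sum_{j\le d}\binom nj\le2|F|$ pairs $(A,T)$. It therefore suffices to prove the conclusion for $y=y(A,T)$, with $(A,T)$ uniform and independent of $X$. Since $\rho<1/2$, the event that $j=|A|$ is below $d-\eta'n$ is exponentially rare for each $\eta'>0$.

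*Step 3. The law of $X$ given $(A,T)$.* Choose an orthonormal basis of $\mathbb R^A$ whose first vector is $T\mathbf 1/\sqrt j$. In this basis $X_A$ consists of a row $x$ and a $(j-1)\times d$ matrix $X_2$, independent and standard Gaussian. Write
$$x=X_2^{\mathsf T}\alpha+x^\perp,\qquad X_2x^\perp=0.$$
Given $X_2$, the vectors $\alpha$ and $x^\perp$ are independent, $\alpha$ is $N(0,(X_2X_2^{\mathsf T})^{-1})$, and $x^\perp$ is standard Gaussian in $\ker X_2$. Put $\nu=|x^\perp|$. Then
$$w=\frac{\sqrt j}{\nu^2}\,x^\perp,\qquad\lambda=\frac{\sqrt j}{\nu^2}\,(1,-\alpha).$$
The vector $\alpha$ is spherically symmetric, and the usual Wishart identities give
$$\nu^2\sim\chi^2_{d-j+1},\qquad|\alpha|^2\sim\chi^2_{j-1}/\chi^2_{d-j+2}. \tag{11}$$

By (a), we may apply to all patterns a uniformly chosen orthogonal map taking $w/|w|$ to $e_1$. The rows outside $A$ remain independent standard Gaussian vectors. The matrix $X_2$ becomes $[0,X_3]$, where $X_3$ has $d-1$ columns.

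The law of $X_3$ is invariant under orthogonal maps on the right, and its Gram matrix is Wishart with $d$ degrees of freedom. Its density is therefore the standard Gaussian density times a multiple of $\det(X_3X_3^{\mathsf T})^{1/2}$. So $(X_3,\alpha)$ is independent of $\nu$ and has density proportional to
$$\det(X_3X_3^{\mathsf T})\exp\Big(-\tfrac12\operatorname{tr}X_3X_3^{\mathsf T}-\tfrac12|X_3^{\mathsf T}\alpha|^2\Big).$$

The last $d-1$ columns of $X_A$ form the matrix obtained by stacking $\alpha^{\mathsf T}X_3$ on $X_3$. For fixed $\alpha$, this stacking is a linear bijection onto the matrices whose columns are orthogonal to $\lambda$. Hence, given $\alpha$ and $\nu$, these columns have the law of independent standard Gaussian vectors in $\lambda^\perp$, reweighted by their $(j-1)\times(j-1)$ Wishart determinant.

Without reweighting, that determinant is a product of independent $\chi^2_s$ variables, $d-j+1\le s\le d-1$. The normalized weight thus has second moment
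$$\prod_s(1+2/s)\le d^2.$$
By Cauchy–Schwarz, an event of probability $p$ has probability at most $d\sqrt p$ after reweighting. Exponentially rare events remain exponentially rare.

*Step 4. Comparison.* Return to the standard basis of $\mathbb R^n$ and put
$$z=Xe_1-\frac{T\nu}{\sqrt j}\mathbf 1,\qquad\mu=\frac{\sqrt j\,\lambda}{|\lambda|},$$
with $\mu$ extended by zero outside $A$. Then $z$ vanishes on $A$ and $y=\operatorname{sgn}(z+\mu)$. By Step 3, given $(A,T,z,\mu,\nu)$, the matrix $X$ is a reweighted planted instance plus a perturbation of norm $\nu\sqrt{n/j}$.

Take $\eta'$ small. By (11), outside an exponentially rare event, $\nu/\sqrt j$ and $1/|\alpha|$ are below any prescribed constant. Off $A$, the $z_i$ are then independent standard normals with a small common shift. On $A$, the vector $\mu/\sqrt j$ is close to a uniform unit vector of $\mathbf 1^\perp$. Outside another exponentially rare event, it is therefore close to $j^{-1/2}$ times a standard Gaussian vector.

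Finally, $A$ is a uniform set of its size, and $j/n$ is close to $\rho$. Chernoff bounds for empirical frequencies and second moments show that $(z,\mu)$ is $\eta$-regular outside an exponentially rare event. The perturbation has norm at most $\eta\sqrt n$, so Step 1 completes the proof. ∎

## 5. Proof of the Main Theorem

We use the following special case of the state evolution theorem ([13]; in this generality, [14]).

*Let $W$ be an $n\times d'$ standard Gaussian matrix with $d'/n\to\rho$. Let $\omega_1,\dots,\omega_n$ be deterministic vectors of fixed dimension whose empirical distribution tends to the law of $\Omega$ in quadratic Wasserstein distance. Let $G$ be standard normal and independent of $\Omega$. Let each $\psi_k(h,\omega)$ be continuous, of at most linear growth, and uniformly Lipschitz in $h$, with $E\psi_k(G,\Omega)^2=\rho$. Assume that $\psi_0$ does not depend on $h$. From $p^0=0$, $h^0=0$, define*
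$$p^{k+1}=\frac{W^{\mathsf T}\psi_k(h^k,\omega)-nE[\partial_h\psi_k(G,\Omega)]\,p^k}{d'},\qquad h^{k+1}=Wp^{k+1}-\psi_k(h^k,\omega),$$
*with $\psi_k$ applied coordinatewise. Then for each $k\ge1$, in probability, $|p^k|\to1$ and the empirical distribution of $(h_i^k,\omega_i)$ tends to the law of $(G,\Omega)$ in the same distance.*

**Lemma 5.** *Run (2) on the planted instances of a regular sequence, with the first $l$ blocks labeled, $1\le l<K$. For each $k\ge1$, in probability, $|m^k|^2\to1+a_k$, and in each block the empirical distribution of $(u_i^k,y_i)$ tends to the law of $(U_{a_k},Y)$ in quadratic Wasserstein distance.*

*Proof.* Put $s_k=\sqrt{a_k}$, so that $s_{k+1}=q_k/(\sigma\tau_k)$. Let $\omega_i$ consist of $z_i,\mu_i,y_i$ and the block number of $i$. Apply state evolution with $d'=d-1$ and
$$\psi_k(h,\omega_i)=\frac{g_{a_k}\big(s_k(z_i-\sigma\mu_i)+h,\ \tilde y_i\big)-q_k\mu_i}{\tau_k}.$$
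Write $g=g_{a_k}(U_{a_k},\tilde Y)$. Since $E[Mg]=E[g^2]=\rho q_k$ and $EM^2=\rho$, we have $E\psi_k^2=\rho$. Also $E\partial_h\psi_k=\gamma_k/\tau_k$.

It suffices to prove by induction that, in probability,
$$|m^k-(s_k,p^k)|\to0,\qquad n^{-1/2}\,\big|u^k-s_k(z-\sigma\mu)-h^k\big|\to0. \tag{12}$$
This is trivial for $k=0$. Assume it for $k$. Then $z\cdot g^k/n\to E[Zg]$ and $\mu\cdot g^k/|\mu|^2\to q_k$. Consequently
$$|\Pi g^k-\tau_k\psi_k(h^k,\omega)|=o(\sqrt n).$$
Since $\|W\|=O(\sqrt n)$, the vector $m'$ of the last $d-1$ coordinates of $m^{k+1}$ satisfies $|m'-p^{k+1}|\to0$.

Integration by parts gives $\gamma_k=E[Gg]$. By (4), the first coordinate of $m^{k+1}$ tends to
$$\frac{E[(Z-s_kG)g]}{\rho\tau_k}=\frac{E[Mg]}{\sigma\rho\tau_k}=s_{k+1}.$$

The vector $m'$ depends on $W$ only through $\Pi W$, which is independent of the standard Gaussian vector $W^{\mathsf T}\mu/|\mu|$. So $|Wm'-\Pi Wm'|$ is bounded in probability. Up to an error of length $o(\sqrt n)$, we thus have
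$$u^{k+1}=s_{k+1}z+Wp^{k+1}-\psi_k(h^k,\omega)-\frac{q_k}{\tau_k}\mu=s_{k+1}(z-\sigma\mu)+h^{k+1}.$$
This is (12) for $k+1$. ∎

*Proof of Theorem 1.* The scheme uses at most $2Kk$ products with $X$ or $X^{\mathsf T}$, together with the formulas following Lemma 2. This proves (i).

Replacing $X$ by $XO$ leaves $u^k$ and $|m^k|$ unchanged. For matrices of norm at most $6\sqrt n$, induction in (2) gives $|u^k|=O(\sqrt n)$, $|m^k|=O(1)$, and
$$|u^k(X)-u^k(X')|+\sqrt n\,|m^k(X)-m^k(X')|\le C\|X-X'\|. \tag{13}$$

For $a>0$, the function $\Pr(Y=1\mid U_a=u)$ is smooth, with limits $0$ and $1$ at $-\infty$ and $+\infty$. The logarithm of the clipped bet is therefore a bounded Lipschitz function of $u$. By (13) and Lemma 5, the average of $-\log b_i(y_i)$ over a block satisfies the hypotheses of Lemma 4.

Clipping multiplies a bet by at least $1-b_{\min}$. So the limit of this average lies between $H_Y(a_k)$ and $H_Y(a_k)-\log(1-b_{\min})$. In the first block the average is $1=H_Y(0)$.

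The function $H_Y(a(\beta))$ is nonincreasing, with values in $[0,1]$. Choose $b_{\min}$ small, then $K$ large, and then $k$ large. By Lemmas 3 and 4, outside an exponentially rare event,
$$\Big|\frac1n\log S_{\lfloor\beta n\rfloor}-\int_0^\beta\big(1-H_Y(a(s))\big)\,ds\Big|\le\varepsilon\qquad(0\le\beta\le1). \tag{14}$$
Here the values between block ends are covered because one bet changes $\log S$ by at most $\log(1/b_{\min})$. At $\beta=1$ the integral is $1-H(\rho)$, by Lemma 3. ∎

## 6. Applications and Examples

In this section $y$ is uniform on $F$.

**1. The bets and the learning curve of Cover's scheme.** Let $S_k^*$ be the capital of $b^*$ after $k$ bets.

**Theorem 2.** *For Gaussian patterns and $0\le\beta\le1$, in probability,*
$$\frac1n\log S^*_{\lfloor\beta n\rfloor}\to\int_0^\beta\big(1-H_Y(a(s))\big)\,ds .$$
*The scheme of Theorem 1 satisfies $\frac1n\sum_iE\,(b_i(1)-b_i^*(1))^2\le\varepsilon$ for large $n$.*

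*Proof.* The $b_i^*$ are the true conditional probabilities. With $i=\lfloor\beta n\rfloor$, each of the ratios $S_i/S_i^*$ and $(S_n/S_i)/(S_n^*/S_i^*)$ therefore has mean at most 1. With probability tending to 1, both are at most $2^{\varepsilon n}$, while their product is at least $2^{-2\varepsilon n}$. Thus $|\log(S_i/S_i^*)|\le3\varepsilon n$. Since $\varepsilon$ is arbitrary, (14) gives the limit.

The sum of the expected relative entropies of $b_i^*$ with respect to $b_i$ equals $\log S^*-E\log S_n$. The bets $b_i$ are bounded away from zero, so Theorem 1 bounds this sum by $\varepsilon n+o(n)$. Pinsker's inequality gives the second claim. ∎

**2. The unclassified patterns are needed.** One might expect them to be useless, since they are independent draws from a known distribution.

**Theorem 3.** *For Gaussian patterns there is a $c_\rho>0$ such that every blind scheme, whatever its running time, has*
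$$S_n\le2^{\,n(1-H(\rho)-c_\rho)}$$
*outside an exponentially rare event.*

*Proof.* Take $K=2$ and one step of (2). The vector $m^1$ is a multiple of $\sum_{i\le n/2}y_ix_i$, and $u_i^1=x_i\cdot m^1$ for $i>n/2$. Put $\hat m=m^1/|m^1|$.

Apply Lemmas 4 and 5 and (13) to $|m^1|$ and to the root mean square of $u_i^1$ over the second block. Outside an exponentially rare event, the average of $(x_i\cdot\hat m)^2$ over that block is within any prescribed distance of
$$v=\frac{1+a_1(1-\rho+\rho\sigma^2)}{1+a_1}<1.$$
Let $\varphi_v$ be the $N(0,v)$ density, and put
$$\Lambda=\prod_{i>n/2}\frac{\varphi_v(x_i\cdot\hat m)}{\varphi_1(x_i\cdot\hat m)}.$$
Then $\ln\Lambda\ge n(v-1-\ln v)/5$ outside an exponentially rare event, and $v-1-\ln v>0$.

For a blind scheme,
$$\sum_{y\in\{\pm1\}^n}E_X\Big[\Lambda\prod_ib_i(y_i)\Big]=1,$$
as we see by summing over $y_n$, integrating over $x_n$, summing over $y_{n-1}$, and so on. Restricting the sum to $F$ gives $E[\Lambda S_n/S^*]\le1$. Markov's inequality completes the proof. ∎

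In particular, no Bayesian scheme whose prior on the weights is chosen independently of the patterns attains Cover's rate.

**3. Unknown covariance.** Suppose the patterns are $N(0,\Sigma)$, with $\Sigma$ unknown and nonsingular. The family $F$ depends only on the column space of $X$, and this space is uniformly distributed for every $\Sigma$. The gambler can draw a standard Gaussian matrix conditioned to have that column space, and use it in place of $X$. Theorem 1(ii) then holds for a randomized scheme taking $O(nd^2)$ operations.

## 7. Every Function and Every Order

We now let the patterns be presented in any order, which need not be announced in advance. If $d/n$ tends to a limit above $1/2$, then $S^*\to1$ and no exponential gain can be guaranteed. On the other side of this capacity we have the following.

**Final Theorem.** *For Gaussian patterns with $d/n\to\rho\in(0,1/2)$, there are a constant $c>0$ and a randomized scheme, solving $O(n)$ linear programs in $O(n)$ variables and constraints per bet, with the following property. With probability tending to 1 over $X$ and the scheme's coins, $S_n(y)\ge e^{cn}$ for every $y\in F$ and every order of presentation.*

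*Proof.* Let $L$ be the span of $\mathbf 1$ and the columns of $X$. We first find a $c_1\in(0,1)$ such that, for $y$ uniform on $\{\pm1\}^n$, with probability tending to 1,
$$\sum_i(y_iz_i)_-\ge c_1\sqrt n\,|z|\qquad\text{for all }z\in L. \tag{15}$$

Write $z=Xw-T\mathbf 1$ with $|w|^2+T^2=1$. Then $|z|\le4\sqrt n$ whenever $\|X\|\le3\sqrt n$. The vector with entries $-y_iz_i$ is $Ww+Ty$, where $W$ is standard Gaussian and independent of $y$. Let $\lambda$ range over $\{\lambda\in[0,C_0]^n:|\lambda|\le\sqrt n\}$.

Gordon's inequality [19] states that, over compact sets and for continuous $\psi$,
$$\Pr\Big(\min_w\max_\lambda\,[\lambda\cdot Ww+\psi]<s\Big)\le2\Pr\Big(\min_w\max_\lambda\,\big[|w|\,g\cdot\lambda+|\lambda|\,h\cdot w+\psi\big]\le s\Big),$$
where $g,h$ are independent standard Gaussian vectors. We apply it with $\psi=T\lambda\cdot y$, once for each sign of $T=\pm\sqrt{1-|w|^2}$.

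The entries of $V=|w|g+Ty$ are symmetric, with variance 1 and fourth moment at most 3. Fix $\theta$ with $2\sqrt\rho<\theta<\sqrt2$, and take $\lambda_i=\min(\theta(V_i)_+,C_0)$. By the law of large numbers, uniformly in $(|w|,T)$, this $\lambda$ is admissible and the second bracket is at least
$$n\big(\theta/2-\sqrt\rho-O(1/C_0)-o(1)\big).$$
For large $C_0$ this is a positive multiple of $n$. Since $\lambda\cdot(Ww+Ty)\le C_0\sum_i(y_iz_i)_-$, we obtain (15).

With probability tending to 1, $X$ is such that (15) holds for all but a fraction $o(1)$ of the labelings. Fix such an $X$. In particular $\sum_i|z_i|\ge c_1\sqrt n\,|z|$ on $L$. Put $C_1=1/c_1$ and define the linear program
$$\Gamma(y)=\min\Big\{\sum_i|\lambda_iy_i-v_i|\ :\ \lambda\in[1,C_1]^n,\ v\in L^\perp\cap[-C_1,C_1]^n\Big\}.$$
We have $0\le\Gamma\le n$, and changing one label changes $\Gamma$ by at most $2C_1$.

If $y$ satisfies (15), then $\sum_i(y_iz_i)_+\le C_1\sum_i(y_iz_i)_-$ on $L$. So no $z\in L$ strictly separates the box $\{(\lambda_iy_i)_i\}$ from $L^\perp$, and $\Gamma(y)=0$. Hence $E\Gamma=o(n)$ for a uniformly random labeling.

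If instead $y\in F$, take a nonzero $z\in L$ with $y_iz_i\ge0$ for all $i$. For any feasible $\lambda,v$,
$$\sum_i(\lambda_iy_i-v_i)z_i\ge\sum_i|z_i|\ge c_1\sqrt n\,|z|.$$
Thus $\sum_i(\lambda_iy_i-v_i)^2\ge c_1^2n$. Each difference is at most $2C_1$ in absolute value, so $\Gamma(y)\ge c_1^3n/2$.

When pattern $i$ is presented, let
$$D_i=\tfrac12\big(E[\Gamma\mid\text{past},\,y_i=1]-E[\Gamma\mid\text{past},\,y_i=-1]\big),$$
with the unknown labels filled in by fair coins. Then $|D_i|\le C_1$. Put $c_2=c_1^3/6$. For every $y\in F$, every order and large $n$, telescoping gives
$$\sum_iy_iD_i=\Gamma(y)-E\Gamma\ge2c_2n.$$

We estimate $D_i$ by random playout, as in [20]. Store $O(n)$ random labelings at the start, and use them to fill in the unknown labels. There are at most $n3^n$ choices of the past and of $i$. By Hoeffding's inequality, with probability at least $1-e^{-n}$, all the resulting estimates $\hat D_i$ are within $c_2$ of $D_i$.

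Bet $b_i(\pm1)=(1\pm\eta\hat D_i)/2$ with $\eta=c_2/(2C_1^2)$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\ln S_n\ge\eta c_2n-\eta^2C_1^2n=\frac{c_2^2}{4C_1^2}\,n.\qquad∎$$

**Comment.** Dividing the initial capital between this scheme and that of Theorem 1 gives both guarantees at the cost of one doubling. We have not shown that the full rate $1-H(\rho)$ can be reached efficiently for *every* member of $F$, or for every order. That question, and the extension to non-Gaussian patterns, remain open here.

## References

1. Cover, T. M., "Generalization on Patterns Using Kolmogorov Complexity," Proc. First International Joint Conference on Pattern Recognition, 1973.
2. Cover, T. M., "Geometrical and Statistical Properties of Systems of Linear Inequalities with Applications in Pattern Recognition," IEEE Trans. Electronic Computers, 1965.
3. Littlestone, N., "Learning Quickly When Irrelevant Attributes Abound," Machine Learning, 1988.
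4. Wu, C., "The Complexity of Oracle-Efficient Realizable Transductive Learning," arXiv:2611.28757, 2026.
5. Kakade, S., and Ng, A., "Online Bounds for Bayesian Algorithms," NIPS, 2004.
6. Foster, D., Kale, S., Luo, H., Mohri, M., and Sridharan, K., "Logistic Regression: The Importance of Being Improper," COLT, 2018.
7. Di Gennaro, F., Chakraborty, S., and Zhivotovskiy, N., "Efficient Logistic Regression with Mixture of Sigmoids," arXiv:2604.02920, 2026.
8. Qian, J., Rakhlin, A., and Zhivotovskiy, N., "Refined Risk Bounds for Unbounded Losses via Transductive Priors," preprint, 2024.
9. Wu, C., and Szpankowski, W., "Tight Stochastic Sequential Covers for General VC Classes with Unknown i.i.d. Features," arXiv:2611.00788, 2026.
10. Opper, M., and Haussler, D., "Generalization Performance of Bayes Optimal Classification Algorithm for Learning a Perceptron," Phys. Rev. Lett., 1991.
11. Barbier, J., Krzakala, F., Macris, N., Miolane, L., and Zdeborová, L., "Optimal Errors and Phase Transitions in High-Dimensional Generalized Linear Models," Proc. Natl. Acad. Sci., 2019.
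12. Engel, A., and Weigt, M., "Multifractal Analysis of the Coupling Space of Feedforward Neural Networks," Phys. Rev. E, 1996.
13. Bayati, M., and Montanari, A., "The Dynamics of Message Passing on Dense Graphs, with Applications to Compressed Sensing," IEEE Trans. Inform. Theory, 2011.
14. Berthier, R., Montanari, A., and Nguyen, P.-M., "State Evolution for Approximate Message Passing with Non-Separable Functions," Information and Inference, 2020.
15. Achlioptas, D., and Coja-Oghlan, A., "Algorithmic Barriers from Phase Transitions," FOCS, 2008.
16. Méasson, C., Montanari, A., and Urbanke, R., "Maxwell Construction: The Hidden Bridge Between Iterative and Maximum a Posteriori Decoding," IEEE Trans. Inform. Theory, 2008.
17. Guo, D., Shamai, S., and Verdú, S., "Mutual Information and Minimum Mean-Square Error in Gaussian Channels," IEEE Trans. Inform. Theory, 2005; Guo, D., Wu, Y., Shamai, S., and Verdú, S., "Estimation in Gaussian Noise: Properties of the Minimum Mean-Square Error," ibid., 2011.
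18. Sampford, M. R., "Some Inequalities on Mill's Ratio and Related Functions," Ann. Math. Statist., 1953.
19. Gordon, Y., "Some Inequalities for Gaussian Processes and Applications," Israel J. Math., 1985; in the form given by Thrampoulidis, C., Oymak, S., and Hassibi, B., "Regularized Linear Regression: A Precise Analysis of the Estimation Error," COLT, 2015.
20. Cesa-Bianchi, N., and Shamir, O., "Efficient Online Learning via Randomized Rounding," NIPS, 2011.
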